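\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremagain}{Theorem \ref{thm:main}}
\newtheorem*{corollaryagain}{Corollary \ref{cor:rate}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\svt}{SVT}
\DeclareMathOperator{\clip}{clip}

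\title{A Short Proof of Individual Fairness\\ Under Singular Value Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual fairness (IF) limits the gap between two people's outcomes by a multiple of the distance between their records.
Singular value thresholding (SVT) is a standard way to repair records that are noisy and incomplete.
Zhang, Cen, and Shah proved that an individually fair algorithm remains so after SVT pre-processing, with its Lipschitz constant multiplied by an explicit factor.
In this work, we give a simpler proof of their theorem, with the same hypotheses and the same factor.
It consists of a matrix identity, the triangle inequality, and a bound on an inner product.
One further line shows that SVT with threshold $\tau$ and linear rescaling $\beta$, applied to $m$ individuals, admits the factor $\beta\sqrt m/\tau$.
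The earlier analysis assumed strong incoherence in order to state the factor $\beta\sqrt{rm}/\tau$ at rank $r$.
We need neither the assumption nor the rank, and we show by example that our bounds are tight.
\end{abstract}

\section{Introduction}

Decisions about people are often based on data that has first been cleaned, so a fairness guarantee should cover the cleaning as well as the decision.
One such guarantee is \emph{individual fairness (IF)}.
Given a distance $d$ between individuals and a distance $D$ between outcomes, IF asks that an algorithm $f$ satisfy
\begin{equation}\label{eq:if}
D(f(a),f(b))\le L\, d(a,b)
\end{equation}
for every pair $a,b$, with $L$ as small as possible.

A common cleaning method is \emph{singular value thresholding (SVT)}, which discards the small singular values of the data matrix and rescales the others.
\citet{zhang2023} studied its effect on \eqref{eq:if}.
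Their main result, Theorem 4.1, starts from an inference algorithm with constant $K_1$ in the $\ell^2$ distance.
It shows that running SVT first gives constant $K_1K_2$ in the $\ell^1$ distance between the observed records, where $K_2$ is an explicit function of the data and the SVT parameters.

The proof given here rests on a description of SVT in terms of features.
SVT assigns one vector to each feature, and the same vectors serve all individuals.
An individual's cleaned record, before clipping, is the sum of these vectors weighted by that individual's observations.
The length of the longest vector is therefore a Lipschitz constant.

We make the following contributions:
\begin{itemize}[leftmargin=*,topsep=2pt]
\item \textbf{We prove the IF theorem in a few lines.}
Theorem \ref{thm:main} contains the full statement of \citet[Theorem 4.1]{zhang2023}.
Its proof needs no lemmas and no formula for the coordinates of singular vectors.

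\item \textbf{We remove incoherence from the analysis.}
Corollary \ref{cor:rate} gives the fairness guarantee that \citet{zhang2023} draw from their Corollary 4.2, for every data matrix and with a constant that is smaller by a factor of $\sqrt r$.

\item \textbf{We test the constants on explicit matrices.}
In Section \ref{sec:discussion}, one example attains equality in the theorem.
A second shows that the earlier upper bound on $K_2$ is false as stated, so that a different route to the fairness guarantee is needed.
\end{itemize}

\section{Related Work}

\textbf{Individual fairness (IF).}
The Lipschitz formulation \eqref{eq:if} is due to \citet{dwork2012}.
The model used here and the bound with constant $K_1K_2$ are due to \citet{zhang2023}, whose proof is the only earlier one that we know of.
Our identity \eqref{eq:identity} is the matrix form of a formula that they derive for a difference of two rows.
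Section \ref{sec:discussion} compares the arguments.
We cite their results by the numbering of the arXiv version.

\medskip\noindent
\textbf{Singular value thresholding (SVT).}
\citet{cai2010} use soft thresholding of singular values for matrix completion, and \citet{chatterjee2015} analyzes hard thresholding at a universal level.
It is well known that hard thresholding applies one orthogonal projection to all rows and thus contracts Euclidean distances.
\citet{shah2018} use this fact for rows, and \citet{agarwal2019} use it for columns.
We adopt the same view of SVT as a linear map on rows.
Contraction alone gives the factor $1$, however, while $K_2$ can equal $1/\sqrt n$ for data with $n$ features (Example \ref{ex:tight}).

\medskip\noindent
\textbf{Incoherence.}
Assumptions that singular vectors are spread out are common in matrix completion \citep{candes2010}.
When the rows and columns of a matrix are short, singular vectors with large singular values are spread out automatically; see \citet[Section 5]{hardt2012} for a statement of this kind.
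The same familiar principle underlies Corollary \ref{cor:rate}.
No result from the works above is assumed in our proofs.

\section{Problem Statement}

\subsection{Setup}

There are $m$ individuals and $n$ features.
Each entry of the $m\times n$ observation matrix $Z$ either lies in $[-1,1]$ or is missing.
As in the analysis of \citet{zhang2023}, missing entries count as $0$, both in SVT and in distances between records.
We therefore fix $Z\in[-1,1]^{m\times n}$, and we assume nothing about how it was generated.

For a matrix $B$, we write $\bB_i$ for row $i$ and $\mathbf b_k$ for column $k$, and treat both as column vectors.
We set $\norm{B}_\infty=\max_{i,k}|B_{ik}|$ and $[m]=\{1,\dots,m\}$.

\subsection{Individual Fairness}

Outcomes lie in a metric space $(\mathcal Y,D)$.
An \emph{inference algorithm} is a map $h:[m]\times[-1,1]^{m\times n}\to\mathcal Y$, where $h(i,B)$ is the outcome of individual $i$ on data $B$.

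\begin{definition}[IF on a data matrix]
We call $h$ \emph{$(D,\ell^q)$-individually fair on $B$ with constant $L\ge0$} when
\[
D(h(i,B),h(j,B))\le L\norm{\bB_i-\bB_j}_q\qquad\text{for all } i,j\in[m].
\]
\end{definition}

\noindent
\textbf{Goal.}
Given an IF constant for $h$, we seek one for the algorithm $f$ that cleans $Z$ by SVT and then calls $h$.
Distances for $f$ are measured between the original rows of $Z$.

\section{Main Results}

Section \ref{sec:svt} defines SVT and writes it as a sum over features.
Section \ref{sec:ifz} states the theorem and its corollary, and Section \ref{sec:usvt} specializes them to the universal threshold.
The proofs are in Appendix \ref{app}.

\subsection{SVT as a Sum Over Features}\label{sec:svt}

Take a singular value decomposition $Z=\sum_\ell\sigma_\ell\bu_\ell\bv_\ell^T$, a threshold $\tau\ge0$, and a function $\psi:\R_{\ge0}\to\R_{\ge0}$.\footnote{\citet{zhang2023} take $\psi$ to be increasing. We do not use this property.}
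With $S(\tau)=\{\ell:\sigma_\ell>\tau\}$, define
\[
\tilde A=\sum_{\ell\in S(\tau)}\psi(\sigma_\ell)\,\bu_\ell\bv_\ell^T,
\qquad
M=\sum_{\ell\in S(\tau)}\frac{\psi(\sigma_\ell)}{\sigma_\ell^2}\,\bu_\ell\bv_\ell^T .
\]
The output of SVT is $\svt(Z,\tau,\psi)=\hat A=\clip(\tilde A)$, where $\clip(x)=\min(1,\max(-1,x))$ acts on each entry.

Since $ZZ^T\bu_\ell=\sigma_\ell^2\bu_\ell$, we have $\tilde A=Z(Z^TM)$.
Row $k$ of $Z^TM$ is $M^T\bz_k$, so
\begin{equation}\label{eq:identity}
\tilde{\bA}_i=\sum_{k=1}^n Z_{ik}\,M^T\bz_k\qquad\text{for all } i\in[m].
\end{equation}
Thus $M^T\bz_k$ is the vector that SVT assigns to feature $k$.

\subsection{IF on the Observed Data}\label{sec:ifz}

Let
\[
K_\star=\max_k\norm{M^T\bz_k}_2,
\qquad
K_2=\sqrt n\,\norm{M}_\infty\max_k\norm{\bz_k}_1 .
\]
The first quantity is the greatest length among these vectors.
The second is the factor of \citet{zhang2023}.

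\begin{theorem}\label{thm:main}
Let $h$ be $(D,\ell^2)$-individually fair with constant $K_1$ on every $B\in[-1,1]^{m\times n}$, and put $f(i,Z)=h(i,\svt(Z,\tau,\psi))$.
Then every pair $i,j\in[m]$ satisfies
\[
D(f(i,Z),f(j,Z))\le K_1K_\star\norm{\bZ_i-\bZ_j}_1\le K_1K_2\norm{\bZ_i-\bZ_j}_1 .
\]
\end{theorem}

The inequality between the two outer terms is Theorem 4.1 of \citet{zhang2023}.
Without pre-processing, the hypothesis on $h$ gives the constant $K_1$ in the $\ell^1$ distance.
SVT therefore improves on this guarantee whenever $K_\star<1$, and the next result shows that a large threshold suffices.

\begin{corollary}\label{cor:rate}
Let $\tau>0$, and let $\psi(x)\le\beta x$ for all $x\ge 0$.
If $s$ is the largest number of observed entries in a column of $Z$, then
\[
K_\star\le\frac{\beta\sqrt s}{\tau}\le\frac{\beta\sqrt m}{\tau}.
\]
Hence the algorithm $f$ of Theorem \ref{thm:main} is $(D,\ell^1)$-individually fair on $Z$ with constant $K_1\beta\sqrt s/\tau$.
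\end{corollary}

For comparison, Corollary 4.2 of \citet{zhang2023} takes $\psi(x)=\beta x$ and $r=|S(\tau)|$, and assumes the strong incoherence condition
\begin{equation}\label{eq:incoherence}
\Bigl\lVert\sum_{\ell\in S(\tau)}\bu_\ell\bv_\ell^T\Bigr\rVert_\infty\le\sqrt{\frac{\mu_1r}{mn}} .
\end{equation}
It asserts that $K_2\le\beta\sqrt{rm}/\tau$, which would give the IF constant $K_1\beta\sqrt{rm}/\tau$.
Corollary \ref{cor:rate} establishes that IF constant without \eqref{eq:incoherence}.
(If $r=0$, then $M=0$ and $K_\star=0$.)

\subsection{IF at the Universal Threshold}\label{sec:usvt}

Let $\hat p>0$ be the fraction of entries that are observed, and let $\eta\in(0,1)$.
The estimator of \citet{chatterjee2015} uses $\psi(x)=x/\hat p$ and $\tau=(2+\eta)\sqrt{\hat p\max(m,n)}$.
For these parameters, Corollary \ref{cor:rate} gives
\[
K_\star\le\frac{1}{2+\eta}\sqrt{\frac{s}{\hat p^{\,3}\max(m,n)}} .
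\]
In particular, $K_\star\to0$ when $n/m\to\infty$ and $\hat p$ stays bounded away from $0$, whatever the rank.
We have not altered the estimator, so its known accuracy guarantees apply as before.

\section{Discussion}\label{sec:discussion}

We now explain where the simplification comes from and examine the constants.

\medskip\noindent
\textbf{Comparing the proofs.}
\citet{zhang2023} expand the difference of two estimated rows in singular vectors.
They solve the eigenvector equation for the coordinate differences $u_{\ell i}-u_{\ell j}$, substitute, and regroup to reach $M^TZ(\bZ_i-\bZ_j)$.
They then apply two matrix-norm lemmas: an $\ell^1\to\ell^2$ bound for $M^T$, followed by an $\ell^1\to\ell^1$ bound for $Z$.
The clipping step is not treated.

That proof is also elementary, and ours relies on the same eigenvector equation.
The difference is that we form the product $Z^TM$ before choosing a pair of individuals or taking any norm.
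A single multiplication then replaces the coordinate calculation, and the triangle inequality already gives IF.
The factor $K_2$ enters only at the end, through a bound on an inner product.
This order also simplifies the step after the theorem.
Bounding $K_2$ requires control of the entries of $M$, which is why incoherence was assumed.
Bounding $K_\star$ requires only the singular values of $M$, which can be read off its definition.

\medskip\noindent
\textbf{Tightness.}
Neither Theorem \ref{thm:main} nor Corollary \ref{cor:rate} can be improved by a constant factor.

\begin{example}[Two opposite groups]\label{ex:tight}
Let $\xi\in\{-1,1\}^m$ contain both signs, and let $Z=\xi\one^T$, where $\one\in\R^n$ is the all-ones vector.
Take $\psi(x)=x$ and $0<\tau<\sqrt{mn}$.
The only nonzero singular value is $\sqrt{mn}$, so $\hat A=Z$, $M=Z/(mn)$, and $K_\star=K_2=1/\sqrt n$.
Let $h(i,B)=\bB_i$ and let $D$ be Euclidean distance, so that $K_1=1$.
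Two individuals of opposite sign have outcomes at distance $2\sqrt n$ and records at $\ell^1$ distance $2n$.
Both inequalities in Theorem \ref{thm:main} are thus equalities.
Moreover, the bound $\sqrt m/\tau$ of Corollary \ref{cor:rate} tends to $1/\sqrt n$ as $\tau\uparrow\sqrt{mn}$.
\end{example}

\noindent
\textbf{Why the corollary avoids $K_2$.}
The proof of Corollary 4.2 in \citet{zhang2023} omits a factor $\sqrt{\mu_1}$.
It also replaces each $1/\sigma_\ell$ by $1/\tau$ inside an entrywise norm, although enlarging the coefficients of a signed sum can make the sum smaller.
As a result, the asserted bound on $K_2$ can fail even when $\mu_1=1$.

\begin{example}[An incoherent matrix with large $K_2$]\label{ex:counter}
Let $m=n=4$, let $J$ be the all-ones matrix, and take $Z=J-\frac12I$, $\psi(x)=x$, and $\tau=4/9$.
The matrix $Z$ acts as $7/2$ on $\one$ and as $-1/2$ on $\one^\perp$.
All four singular values therefore exceed $\tau$, and
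\[
\sum_\ell\bu_\ell\bv_\ell^T=\tfrac14J-\bigl(I-\tfrac14J\bigr)=\tfrac12J-I,
\qquad
M=Z^{-1}=\tfrac47J-2I .
\]
The first matrix has entries $\pm1/2$, so \eqref{eq:incoherence} holds with $r=4$ and $\mu_1=1$.
Yet
\[
K_2=2\cdot\tfrac{10}{7}\cdot\tfrac72=10>9=\sqrt{rm}/\tau .
\]
By contrast, $Z^TM=I$ gives $K_\star=1$.
\end{example}

This example does not affect Theorem 4.1 of \citet{zhang2023}.
By Corollary \ref{cor:rate}, the IF constant $K_1\beta\sqrt{rm}/\tau$ that they sought is also valid.

\medskip\noindent
\textbf{Latent covariates.}
Theorem 4.3 of \citet{zhang2023} is a companion result on approximate IF relative to an unobserved matrix $A$.
It follows at once from the Lipschitz property of $h$ and the inequality
$\norm{\hat{\bA}_i-\hat{\bA}_j}_q\le\norm{\bA_i-\bA_j}_q+2\max_t\norm{\hat{\bA}_t-\bA_t}_q$.
This is their own argument, and we claim no simplification of it.

\section{Conclusion}

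Before clipping, SVT combines a common set of vectors using each individual's observations as weights.
Bounding the coordinates of these vectors proves the theorem of \citet{zhang2023}.
Bounding their lengths through singular values gives the IF constant $K_1\beta\sqrt m/\tau$, with no condition on incoherence or rank.

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{theoremagain}
Let $h$ be $(D,\ell^2)$-individually fair with constant $K_1$ on every $B\in[-1,1]^{m\times n}$, and put $f(i,Z)=h(i,\svt(Z,\tau,\psi))$.
Then every pair $i,j\in[m]$ satisfies
\[
D(f(i,Z),f(j,Z))\le K_1K_\star\norm{\bZ_i-\bZ_j}_1\le K_1K_2\norm{\bZ_i-\bZ_j}_1 .
\]
\end{theoremagain}

\begin{proof}
From $ZZ^T\bu_\ell=\sigma_\ell^2\bu_\ell$ we get $\tilde A=ZZ^TM$, that is, $\tilde{\bA}_i=\sum_kZ_{ik}M^T\bz_k$.
Clipping does not increase the difference in any coordinate, so the triangle inequality gives
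\[
\norm{\hat{\bA}_i-\hat{\bA}_j}_2
\le\Bigl\lVert\sum_{k=1}^n(Z_{ik}-Z_{jk})\,M^T\bz_k\Bigr\rVert_2
\le K_\star\norm{\bZ_i-\bZ_j}_1 .
\]
The hypothesis on $h$, with $B=\hat A$, now yields the first inequality.
Each of the $n$ coordinates of $M^T\bz_k$ is the inner product of $\bz_k$ with a column of $M$, and so has absolute value at most $\norm{M}_\infty\norm{\bz_k}_1$.
Hence $K_\star\le K_2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{corollaryagain}
Let $\tau>0$, and let $\psi(x)\le\beta x$ for all $x\ge 0$.
If $s$ is the largest number of observed entries in a column of $Z$, then $K_\star\le\beta\sqrt s/\tau\le\beta\sqrt m/\tau$.
Hence the algorithm $f$ of Theorem \ref{thm:main} is $(D,\ell^1)$-individually fair on $Z$ with constant $K_1\beta\sqrt s/\tau$.
\end{corollaryagain}

\begin{proof}
Every nonzero singular value of $M$ has the form $\psi(\sigma_\ell)/\sigma_\ell^2$ with $\sigma_\ell>\tau$, and so is at most $\beta/\tau$.
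Each $\bz_k$ has at most $s\le m$ nonzero entries, all in $[-1,1]$.
Therefore $\norm{M^T\bz_k}_2\le(\beta/\tau)\norm{\bz_k}_2\le\beta\sqrt s/\tau$.
The claim about $f$ follows from Theorem \ref{thm:main}.
\end{proof}

\end{document}
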